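# Phase Transitions in the Size of Looping Prediction Suffix Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Holmes and Isbell showed that every finite deterministic POMDP has a finite looping prediction suffix tree (PST). We ask how large the smallest such tree is. In the worst case it is doubly exponential in the number of states $n$. For random environments in which actions permute the states, its size is governed by one number $\theta>1$, determined by the number of actions and the distribution of observations. If $\theta<2$, the smallest tree has $n^{\theta+o(1)}$ nodes. If $k<\theta<k+1$ for an integer $k\ge2$, it has $\exp(n^{k+o(1)})$ nodes. The lower bounds hold for every correct looping PST, and the Holmes–Isbell tree attains the upper bounds. If links may also point to nodes other than ancestors, $n^{\theta+o(1)}$ nodes suffice for every $\theta$.

## 1. Introduction

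A looping PST predicts by reading history backward until the hidden state is known well enough. When a stretch of history turns out to be uninformative, the tree jumps back to an ancestor. Holmes and Isbell (2006) proved that this gives a finite, exact predictor for any finite deterministic POMDP, and their LLT algorithm learns one. The cost of the method depends on the size of the tree, which to our knowledge has not been determined.

We give a short answer for the worst case and then turn to typical environments. There the size passes through infinitely many phase transitions. With high probability, a random $n$-state permutation environment behaves as follows.

| Actions | Observation distribution | $\theta$ | Smallest looping PST |
|---|---|---|---|
| 2 | uniform on three values | 1.63… | $n^{\theta+o(1)}$ |
| 3 | uniform on two values | 2.58… | $\exp(n^{2+o(1)})$ |
| 5 | uniform on two values | 3.32… | $\exp(n^{3+o(1)})$ |
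| 2 | $(0.9,\,0.1)$ | 6.57… | $\exp(n^{6+o(1)})$ |

The explanation is that fewer than $\theta$ candidate states can stay consistent with exponentially many histories, while more than $\theta$ cannot. A predictor must therefore follow tuples of $\lfloor\theta\rfloor$ candidates through a highly connected graph. A tree that can return only to its ancestors needs exponentially many nodes to do so.

The main difficulty is that a tree need not follow the Holmes–Isbell looping criterion. It may do anything on impossible histories, so one node can serve inequivalent histories. We show that this freedom saves at most a polylogarithmic factor in the exponent.

## 2. Problem Setup

### 2.1. Definitions

An environment has $n$ states $S$, actions $A$, observations $O$, a transition function $\delta:S\times A\to S$ and an observation function $\gamma:S\times A\to O$. Following Holmes and Isbell, we take it to be strongly connected and *minimized*, meaning that any two states are distinguished by some action sequence. We view $(s,a)$ as an edge from $s$ to $\delta(s,a)$ with label $\gamma(s,a)$.

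- A *letter* is an element of $\Sigma=A\times O$, and a *history* is a word over $\Sigma$.
- $s\cdot h$ is the state reached from $s$ by $h$. It is undefined if the observations do not match.
- $D(h)$ is the set of $s$ for which $s\cdot h$ is defined. The history is *possible* if $D(h)\neq\emptyset$.
- $h$ *enters* $t$ if $t=s\cdot h$ for some $s$. It is *resolving* if it enters exactly one state.
- The *type* of a state is its vector of predictions, $\tau(s)=\gamma(s,\cdot)$.
- The *profile* of $h$ is the function $f_h(s)=\tau(s\cdot h)$ on $D(h)$. The history is *ambiguous* if $f_h$ takes at least two values.

Profiles satisfy $f_{ph}(s)=f_h(s\cdot p)$. Every state $s$ is entered by some resolving history $r_s$ (Holmes & Isbell, 2006, Section 3).

### 2.2. Looping Prediction Suffix Trees

A looping PST is a finite rooted tree in which the children of each node carry distinct letters. A childless node is either a *prediction leaf*, holding a type, or a *loop node*, pointing to a proper ancestor. A history is *sorted* by reading it from right to left, starting at the root. We jump on arrival at a loop node and stop at a prediction leaf.

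**Definition.** A looping PST is *correct* if every resolving history reaches a prediction leaf holding the type of the state it enters.

This is the guarantee in Theorems 1 and 2 of Holmes and Isbell.

**Lemma 1.** *In a correct tree, every ambiguous history is read to its end and sorted to an internal node. If $h$ and $q$ are sorted to the same internal node, there is no $p$ for which $ph$ is resolving and $pq$ is ambiguous.*

*Proof.* For each $s\in D(h)$, the resolving history $r_sh$ must reach a leaf holding $f_h(s)$. So an ambiguous $h$ can neither leave the tree nor reach a prediction leaf. For the second claim, $ph$ would reach a prediction leaf and $pq$ would not, although both read $p$ from the same node. □

The *canonical tree* $T^*$ is grown from the empty history. A node $h$ is a prediction leaf if $f_h$ is constant. Otherwise it loops to an ancestor with the same profile, if there is one. Failing that, its children are the possible histories $ch$ with $c\in\Sigma$. Sorting preserves profiles until a leaf is reached, so $T^*$ is correct.

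This is the tree specified by LLT's stopping and looping criteria. Indeed, $f_h$ determines the transitions that can follow each $ph$, and the transitions that can follow the histories $r_sh$ determine $f_h$. Excisability therefore amounts to equality of profiles.

### 2.3. Random Environments

Fix $|A|,|O|\ge2$ and a distribution $\mu$ with full support on $O$. In a *random environment*, each $\delta(\cdot,a)$ is a uniform permutation of $S$ and each $\gamma(s,a)$ is drawn from $\mu$, all independently. We use permutations because they satisfy the standing assumptions with high probability (Lemma 4), whereas uniformly random maps are not strongly connected.

Histories now act injectively. Hence $|D(ph)|$ is the number of states of $D(h)$ that $p$ enters, and $h$ is resolving exactly when $|D(h)|=1$.

Let $\mu(h)$ be the product of the probabilities of the observations in $h$. Let $\mu_{\max}$ and $\mu_{\min}$ be the extreme values of $\mu$ on $O$. Put
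$$\Lambda(t)=\sum_{c\in\Sigma}\mu(c)^t=|A|\sum_{o\in O}\mu(o)^t .$$

**Definition.** The *ambiguity exponent* $\theta>1$ is the unique solution of $\Lambda(\theta)=1$.

For uniform $\mu$ we have $\theta=1+\log|A|/\log|O|$. Throughout, "w.h.p." means with probability tending to one as $n\to\infty$, and $\tilde O,\tilde\Omega$ hide fixed powers of $\log n$.

## 3. Cycle Structure and Tree Size

By a *component* of a digraph we mean a strongly connected component.

**Definition** (Eggan, 1963). The *cycle rank* $\mathrm{cr}(H)$ is zero if $H$ is acyclic. If $H$ is strongly connected and has an edge, it is $1+\min_x\mathrm{cr}(H-x)$. Otherwise it is the largest cycle rank of a component.

Deleting a vertex lowers the cycle rank by at most one.

**Lemma 2.** *Let $H$ have at most $N$ vertices, and let $\epsilon N>1$. Suppose that after deleting any set of at most $z$ vertices, at least $\epsilon N^2$ ordered pairs of vertices lie in a common component. Then $\mathrm{cr}(H)>\epsilon z$.*

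*Proof.* Call a component large if it has at least $\epsilon N$ vertices. By hypothesis, a large component remains after any deletion of at most $z$ vertices.

Proceed in rounds, deleting from each large component a vertex that lowers its cycle rank. Each round deletes at most $1/\epsilon$ vertices. A large component has positive cycle rank, so none remains after $\mathrm{cr}(H)$ rounds. Hence $\mathrm{cr}(H)/\epsilon>z$. □

**Definition.** A *scaffold* is a strongly connected digraph whose edges carry letters and whose vertices $x$ carry profiles $\phi_x$ of ambiguous histories. For each edge $y\xrightarrow{c}x$ we require $\phi_y(s)=\phi_x(s\cdot c)$ as partial functions. A tree node *serves* $x$ if some history with profile $\phi_x$ is sorted to it.

**Lemma 3.** *If each node of a correct tree serves at most $M$ vertices of a scaffold $K$, then the tree has at least $2^{\mathrm{cr}(K)/M-1}$ nodes.*

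*Proof.* Consider the pairs $(v,x)$ in which $v$ serves $x$. Each edge $y\xrightarrow{c}x$ gives a move from $(v,x)$ to $(v',y)$, where $v'$ is reached from $v$ by reading $c$. By Lemma 1 this move exists, and $v'$ serves $y$.

For a strongly connected subgraph $K'$, a *trap* over $K'$ is a terminal component of the graph of pairs and moves belonging to $K'$. A trap contains a pair over every vertex of $K'$. We claim that if $\mathrm{cr}(K')>tM$, then every trap over $K'$ involves at least $2^t$ tree nodes. This is clear for $t=0$.

For $t\ge1$, let $U$ be the set of nodes in the trap. Choose a lowest node $u$ whose subtree contains more than half of $U$. Loops point to ancestors, so the subtree of a child of $u$ can be entered only from $u$. Hence any set of nodes that can reach one another while avoiding $u$ lies within one child's subtree, or entirely outside the subtree of $u$. In either case it contains at most half of $U$.

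Delete from $K'$ the vertices served by $u$. Some remaining component $K''$ has cycle rank greater than $(t-1)M$. Our trap contains a trap over $K''$, whose nodes reach one another while avoiding $u$. By induction $|U|/2\ge2^{t-1}$, proving the claim. Now take $t=\lceil\mathrm{cr}(K)/M\rceil-1$. □

**Theorem 1.** *With three actions and two observations, the worst-case size of a smallest correct looping PST is $2^{2^{\Theta(n)}}$.*

*Proof.* There are $2^{O(n)}$ profiles. This bounds the depth of $T^*$ and gives the upper bound.

For the lower bound, let two actions be an $n$-cycle and a transposition of two neighbors on it, both always observing $0$. The third action stays in place and observes whether the state lies in a fixed set $X_0$ of size $\lfloor n/2\rfloor$. The first two actions generate all permutations, so the environment is strongly connected and minimized.

A possible history of the first two actions has an everywhere defined profile, described by the set $X$ that it sends to $X_0$. These $N=\binom n{\lfloor n/2\rfloor}$ sets form a scaffold, with edges from $X$ to its two images. Each node serves at most one of them: if $f_h(s)\ne f_q(s)$, then $r_sh$ and $r_sq$ need different predictions.

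For each permutation $g$, fix a word for $g$ followed by a word for $g^{-1}$. Using adjacent transpositions, the total length is less than some $W=O(n^3)$. Choose $X$ and $g$ independently and uniformly. The word traces a closed walk through the uniform pair $(X,gX)$, and each vertex on the walk is uniform.

After any deletion of at most $N/(2W)$ vertices, the walk survives with probability at least $1/2$. So at least half of all pairs share a component. Lemmas 2 and 3 give $2^{\Omega(N/n^3)}$ nodes. □

The proof of Lemma 2 in Holmes and Isbell (2006) gives a depth bound of $(n+1)^2$ by counting the maps that histories can induce. That count should be $(n+1)^n$. Their finiteness theorem is unaffected, but Theorem 1 shows that exponential depth can be necessary.

## 4. Results for Random Environments

We often expose edges one at a time. While at most $n/2$ edges are known, the unknown end of a new edge falls in a given set $Z$ with probability at most $2|Z|/n$.

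### 4.1. Short Histories

**Lemma 4.** *Let $d=\lfloor\frac15\log_{|A|}n\rfloor-1$. The following hold w.h.p.*

*(a) For each state $s$, the edges on walks of length at most $d$ from $s$ form a tree directed away from $s$, plus at most one extra edge. At most two walks of any given length up to $d$ join two given states.*

*(b) Every history satisfies $|D(h)|=\tilde O(1+n\mu(h))$. Every history with $n\mu(h)\ge\log^5n$ is ambiguous.*

*(c) Every possible $h$ has a resolving extension $ph$ with $|p|=O(\log|D(h)|\cdot\log\log n)$.*

*(d) The environment is strongly connected and minimized.*

*Proof.* (a) A breadth-first search from $s$ exposes at most $n^{1/5}$ edges. The probability that two of them hit known states is $O(n^{-6/5})$, and we sum over $s$.

A walk from $s$ either stays in the tree or uses the extra edge. In the second case it follows the tree, goes zero or more times around the only possible directed cycle, crosses the extra edge, and follows the tree again. In each case its length and endpoint determine it.

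(b) Let $L_0=\lceil\log n/\log(1/\mu_{\max})\rceil$. For a history $w$ of length at most $L_0+1$, run $t$ trials, each following the actions of $w$ from an independent uniform state. Given the past, a trial visits only distinct, previously unseen states with probability $1-O(t\log^2n/n)$. If it does, it matches $w$ with probability $\mu(w)$.

Taking $t=\lceil\log^2n\rceil$ gives
$$\mathbb E\,|D(w)|^t\le\big(n\mu(w)+O(\log^4n)\big)^t.$$
Markov's inequality and a union bound over the $n^{O(1)}$ words prove the size bound. A longer history inherits the bound $\tilde O(1)$ from its suffix of length $L_0$.

If $n\mu(h)\ge\log^5n$, then $|h|\le L_0$. Taking $t=\lfloor n/\log^3n\rfloor$ shows that each $hc$ is possible, except with probability $\exp(-\Omega(\log^2n))$. When every $hc$ is possible, $h$ is ambiguous. Another union bound finishes (b).

(c) Condition on permutations satisfying (a), and let $d'=\lceil3\log_2\log n\rceil$. Fix states $s\ne s'$. For each action sequence of length $d'$, compare the labels on the first edges of its walks into $s$ and into $s'$.

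Each comparison involves two distinct edges, and by (a) at least $2^{d'-1}$ edges are involved in all. The graph of comparisons thus contains a forest with at least $2^{d'-2}$ links. All comparisons agree with probability at most $\mu_{\max}^{2^{d'-2}}=o(n^{-2})$.

So, w.h.p., whenever $|D(h)|\ge2$, some action sequence of length $d'$ splits $D(h)$ according to the preceding observations. Prepending the history of the smallest class at least halves $|D(h)|$ without making it zero. Repeat until one state is left.

(d) The same comparison, made on the last edges of walks out of $s$ and $s'$, shows that the environment is minimized. The expected number of nonempty invariant sets of size at most $n/2$ is $\sum_{1\le i\le n/2}\binom ni^{1-|A|}=o(1)$, which gives strong connectivity. □

**Lemma 5.** *W.h.p., every correct tree has at least $n^{\theta-o(1)}$ nodes.*

*Proof.* Fix $0<\eta<1/3$, and call $h$ *heavy* if $n\mu(h)\ge n^{3\eta}$. Heavy histories are ambiguous. We show that sorting one never uses a loop.

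Otherwise, the first loop used leads from a heavy history $eq$ to its proper suffix $q$. Then every $e^mq$ is sorted to the node $q$. Take the least $m$ with $\mu(e^m)\le n^{-\eta}$. Either $m=1$ or $\mu(e^m)>n^{-2\eta}$, so $n\mu(e^mq)\ge n^\eta$. Choose $p_1$ with
$$\log^5n\le n\mu(p_1e^mq)\le\mu_{\min}^{-1}\log^5n .$$
By Lemma 4(b,c), some $p_2$ of length $O((\log\log n)^2)$ makes $p_2p_1e^mq$ resolving. But $n\mu(p_2p_1q)\ge n^{\eta-o(1)}$, so $p_2p_1q$ is ambiguous. This contradicts Lemma 1.

Every heavy history is therefore a node. To count them, generate letters from right to left with probabilities $\mu(c)^\theta$, stopping at the first history that is not heavy. Each outcome has probability less than $n^{-(1-3\eta)\theta}$ and extends a heavy history by one letter. Hence there are at least $n^{(1-3\eta)\theta}/|\Sigma|$ heavy histories. Since $\eta$ was arbitrary, the lemma follows. □

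### 4.2. Many Candidate States

Let $G_j$ be the digraph on ordered $j$-tuples of distinct states. It has an edge $x\xrightarrow{c}x\cdot c$ whenever $c$ is possible from every coordinate. A walk in $G_j$ consists of $j$ *tracks* in the environment, all spelling the same history. Its *trace* is the union of these tracks.

A track is *fresh* at a step if no track has used its current edge before. A *collision* is a fresh edge leading to a previously visited state. If the trace has $\alpha$ states and $\beta$ edges, then $\alpha-\beta$ equals $j$ minus the number of collisions.

**Lemma 6.** *Fix an integer $j\ge\theta$ and a constant $C$. Let $\rho=\max(\Lambda(j)^{1/j},\mu_{\max})\le1$. W.h.p., for all $m\le C\log n$ and all $\alpha,\beta$, the number of walks of length $m$ in $G_j$ whose trace has $\alpha$ states and $\beta$ edges is $\tilde O(n^{\alpha-\beta}\rho^\beta)$.*

*Proof.* For a fixed starting tuple and action sequence, the probability of at least $r$ collisions is $(O(\log^2n/n))^r$. So for a large constant $r$, w.h.p. no walk under consideration has more than $r$ collisions.

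The *shape* of a walk is the walk up to renaming of states. By the above and Lemma 4(a), we need only count shapes that have at most $r$ collisions and whose traces obey the two-walk bound of that lemma. The *weight* of a shape is the product of the $\mu$-probabilities of its $\beta$ edge labels. Its expected number of occurrences is at most $2n^{\alpha-\beta}$ times its weight. We show that the total weight is $\tilde O(\rho^\beta)$.

All tracks are fresh at the first step, and a track can cease to be fresh only just after it collides. Cut time after each collision and whenever the set of fresh tracks changes. This gives at most $3r+1$ intervals. Record the cuts, the fresh tracks in each interval, and the colliding tracks with their targets. There are $\tilde O(1)$ records, and a record together with the history determines the shape.

Fix a record and the shape up to the start of an interval. If every track is fresh in the interval, summing over letters contributes at most $\Lambda(j)\le\rho^j$ per step.

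Otherwise, choose a track that is not fresh, and let $\Gamma$ be the trace so far. During the interval the fresh tracks lay down disjoint paths of new states, apart from collisions at the last step. The chosen track walks in $\Gamma$ and may then move onto one of these paths. From then on it has no choice, and copies the letters of that path at a fixed delay. So the letters of the interval are determined by a walk in $\Gamma$ and a choice of path.

Cutting walks into pieces of length at most $d$ shows that $\Gamma$ has at most $(m+1)(2\alpha)^{\lceil m/d\rceil}=\tilde O(1)$ relevant walks. Each fresh edge in the interval contributes at most $\mu_{\max}\le\rho$.

Multiplying over the intervals and summing over records gives total weight $\tilde O(\rho^\beta)$. Markov's inequality, with a union bound over the $O(\log^3n)$ triples $(m,\alpha,\beta)$, completes the proof. □

**Lemma 7.** *W.h.p., $T^*$ has $\tilde O(n^\theta)$ nodes $h$ with $|D(h)|>\theta$, and all of them have depth $\tilde O(1)$.*

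*Proof.* Use Lemma 6 with $j=\lfloor\theta\rfloor+1$, so that $\rho<1$. Choose $L_1=\Theta(\log n)$ with $n^j\rho^{L_1}\le1/n$. Each history in question labels a walk in $G_j$.

First consider lengths up to $L_1$. There are $\tilde O(n^{j-1})$ walks with a collision, and $j-1\le\theta$. A given $h$ labels a collision-free walk with probability at most
$$\min\{1,\,2(n\mu(h))^j\}\le2(n\mu(h))^\theta .$$
The right side sums to $2n^\theta$ over the histories of any one length. So w.h.p. there are $\tilde O(n^\theta)$ short histories.

Next consider a walk of length exactly $L_1$. If $\alpha>\beta$, some connected piece of its trace is a tree when directions are ignored. A track in that piece cannot repeat an edge, so $\beta\ge L_1$. Lemma 6 rules this out. Hence $\alpha\le\beta$, and Lemma 6 then forces $\beta\le b$ for some positive integer $b=O(\log\log n)$.

By the description of walks in Lemma 4(a), each track runs around one directed cycle of length at most $b$, except in its first and last $b$ steps. The same holds for longer walks, because the middle portions of consecutive windows of length $L_1$ overlap in a full turn of the cycle.

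Let $P=\mathrm{lcm}(1,\dots,b)=\exp(O(b))=\tilde O(1)$, and let $h_t$ be the node at depth $t$ on a branch. Suppose that $|D(h_t)|\ge j$ is constant for $t_0\le t\le t_0+P+b$, where $t_0\ge L_1$. Follow $h_{t_0+P+b}$ from every state in its domain. The tracks occupy exactly $D(h_{t_0+P})$ after $b$ steps and exactly $D(h_{t_0})$ after $b+P$ steps. Each track is at the same state at these two times. The two profiles are therefore equal, and the branch would have ended at depth $t_0+P$, a contradiction.

Since $|D(h_t)|$ never increases, and $|D(h_{L_1})|=\tilde O(1)$ by Lemma 4(b), the depth bound follows. Finally, a history of length at least $L_1$ with $|D(h)|\ge j$ is determined by its length, a period of at most $b$, its first $2b$ letters and its last $b$ letters. So there are only $\tilde O(1)$ such nodes. □

### 4.3. Few Candidate States

In this subsection $\theta>2$. Put $k=\lceil\theta\rceil-1\ge2$ and $\lambda=\Lambda(k)>1$. We will find a scaffold in $G_k$ of nearly maximal cycle rank, of which no node can serve many vertices.

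Fix a letter $c_0=a_0o_0$. Let $R=\lceil\log^2n\rceil$ and $\ell=\lceil C_0\log\log n\rceil$, where the constant $C_0$ is chosen in Lemma 9.

**Definition.** Let $x$ be a vertex of $G_k$ and let $i\ne i'$. An *$(i,i')$-probe* for $x$ is a history $p$ of length $\ell$ such that:

- $p$ enters every coordinate of $x$;
- among the coordinates other than $x_i$, the history $c_0p$ enters $x_{i'}$ alone.

The tuple is *spread* if the walks of length at most $\ell+1$ into its coordinates all start at different states. It is *rich* if it is spread and has at least $R$ probes for every pair $i\ne i'$.

A probe forces the tree to know whether $c_0p$ enters $x_i$. One node cannot know this for many rich tuples at once.

**Lemma 8.** *There is an $M=\tilde O(1)$ for which the following holds w.h.p. For every node $v$ of every correct tree, at most $M$ rich tuples have coordinate set $D(h)$ for some ambiguous $h$ sorted to $v$.*

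*Proof.* Say that $x$ *fits* a set $\chi\subseteq\Sigma^\ell$ if for every $i$ there is an $i'\ne i$ such that all $(i,i')$-probes satisfy
$$p\in\chi\iff c_0p\text{ enters }x_i. \tag{1}$$
Let $\chi_v$ consist of those $p$ for which reading $c_0p$ from $v$ reaches no prediction leaf. Every tuple in the statement fits $\chi_v$. Indeed, given $i$, choose $i'$ with $f_h(x_{i'})\ne f_h(x_i)$. For a probe $p$, the history $c_0ph$ is ambiguous if $c_0p$ enters $x_i$, and resolving otherwise. It therefore suffices to bound the number of rich tuples that fit any one $\chi$.

Condition on the permutations. Let $N(s)$ be the set of edges on walks of length $\ell+1$ into $s$. Put $B=|A|^{\ell+2}$, $m=|\Sigma|^\ell$ and $M=(kmB^2)^k$. Each $N(s)$ has at most $B$ edges, and each edge belongs to at most $B$ of these sets. So $N(s)$ meets $N(s')$ for at most $B^2$ states $s'$.

Suppose that more than $M$ rich tuples fit $\chi$. We can then choose $x^1,\dots,x^m$ among them greedily, together with indices $i_t$, so that $N(x^t_{i_t})$ is disjoint from $N(s)$ for every coordinate $s$ of an earlier tuple. Let $i'_t$ be the index supplied by fitting.

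Now fix $\chi$ and any sequence of spread tuples and index pairs with this disjointness property. At stage $t$, reveal the labels in $N(s)$ for all coordinates $s$ of $x^t$, leaving the outermost layer of $N(x^t_{i_t})$ for last. That layer has not been revealed before, and the $(i_t,i'_t)$-probes are determined without it.

Distinct probes have distinct action sequences. For each one, (1) prescribes whether a separate edge of the outermost layer has label $o_0$. So the conditional probability that there are at least $R$ probes, all satisfying (1), is at most $\kappa^R$, where $\kappa=\max(\mu(o_0),1-\mu(o_0))<1$.

A union bound over the $2^m$ sets $\chi$ and all sequences gives failure probability at most $(2k^2n^k\kappa^R)^m=o(1)$. □

Let $L$ be the least even integer with $\lambda^L\ge n^{4k}$.

**Definition.** A *necklace* is a closed walk of length $L$ in $G_k$, with a marked starting time, whose tracks are $k$ disjoint cycles of length $L$.

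**Lemma 9.** *For $C_0$ large enough, conditioned on the presence of any given necklace, all of its tuples are rich with probability $1-o(1)$.*

*Proof.* Fix a tuple $x$ on the necklace, and expose the walks of length $\ell+1$ into it. This reveals $\tilde O(1)$ new edges. With probability $1-\tilde O(1/n)$, none starts at a necklace state or a previously seen state. In that case $x$ is spread, and all labels on these walks are independent, apart from those on the $k$ necklace paths leading to $x$.

Arrange the action sequences in a tree by prepending actions. Call a sequence *open* if its $k$ walks into $x$ have the same observations. The ray along the necklace is open. Any other child of an open sequence is open independently with probability $\lambda/|A|$.

Choose a side branch at each of the first $\lfloor\ell/2\rfloor$ vertices of the ray. Each branch, if open, starts an independent Galton–Watson process with mean $\lambda>1$ and bounded offspring. Its $t$-th generation has mean $\lambda^t$ and second moment $O(\lambda^{2t})$. By the Paley–Zygmund inequality, each branch yields at least $\lambda^{\ell/2}/2$ open sequences of length $\ell$ with probability bounded away from zero.

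All branches fail with probability $\exp(-\Omega(\ell))$. Choose $C_0$ so that this is at most $\log^{-2}n$ and $\lambda^{\ell/2}\ge\log^3n$.

For fixed $i\ne i'$, each of these open sequences independently gives a probe with probability $\mu(o_0)(1-\mu(o_0))^{k-2}$. By Chernoff's bound, $x$ is rich with probability $1-O(\log^{-2}n)$. Now sum the failure probabilities over the $L=O(\log n)$ tuples. □

**Lemma 10.** *W.h.p., $G_k$ contains a scaffold of cycle rank $\tilde\Omega(n^k)$ in which every vertex $x$ is rich and the domain of $\phi_x$ is the coordinate set of $x$.*

*Proof.* Let $X$ be the number of necklaces. Summing over states and histories gives $\mathbb EX=(1+o(1))\lambda^L$.

*Overlaps.* Condition on a necklace $\mathcal C$, and consider a potential necklace $\mathcal C'$ consistent with it. The states and edges of $\mathcal C'$ that belong to $\mathcal C$ form some whole cycles and some number $r$ of paths, where a path may be a single state. The *pattern* records where these pieces lie in both necklaces.

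A path is specified by its length and its two starting positions. So there are at most $(kL+1)^k(k^2L^3)^r$ patterns with $r$ paths.

Let $u$ be the number of time steps at which $\mathcal C'$ uses no edge of $\mathcal C$. The conditional expected number of necklaces with a given pattern is at most
$$(1+o(1))\,n^{-r}\lambda^u. \tag{2}$$
To see this, note that each unshared state contributes a factor of at most $n$, and each unshared edge a factor of at most $1/(n-2kL)$. There are $r$ more unshared edges than unshared states. At each of the $u$ steps, summing the label probabilities over letters gives $\lambda$. At every other step the letter is prescribed, and the labels contribute at most one.

Patterns with a whole cycle have $u=0$ and contribute $\tilde O(1)$ in total. Summing (2) gives the following bounds on conditional expectations.

- Necklaces disjoint from $\mathcal C$ number at most $(1+o(1))\lambda^L$.
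- Those sharing a state with $\mathcal C$ number $\tilde O(\lambda^L/n)$, since they have a whole cycle or $r\ge1$.
- Those sharing a tuple number $\tilde O(\lambda^L/n^k)$, since they have a whole cycle or $r\ge k$.
- Those agreeing with $\mathcal C$ at times $0$ and $L/2$ number $\tilde O(\lambda^L/n^{2k})$. Here either $r\ge2k$, or some piece spans both times, in which case $\lambda^u\le\lambda^{L/2}\le\lambda^L/n^{2k}$.

The first two bounds and Chebyshev's inequality give $X=(1+o(1))\lambda^L$ w.h.p.

*Good necklaces.* Let $Q$ be a large enough power of $\log n$. Call a necklace *good* if:

1. all its tuples are rich;
2. at most $Q\lambda^L/n^k$ necklaces share a tuple with it;
3. at most $Q\lambda^L/n^{2k}$ necklaces agree with it at times $0$ and $L/2$;
4. one of its tuples has coordinates of different types;
5. for each of its tuples $x$, the history $w$ read once around from $x$ has $D(w)=\{x_1,\dots,x_k\}$.

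Conditioned on a necklace, properties 1–3 fail with probability $o(1)$, by Lemma 9 and Markov's inequality. Property 4 fails with probability at most $\mu_{\max}^L$, because at each time we can compare the labels of an unused action at the first two coordinates. So w.h.p. only $o(\lambda^L)$ necklaces violate one of properties 1–4.

A violation of property 5 gives a walk of length $L$ in $G_{k+1}$, and each such walk arises from at most $L$ necklaces. Since $k+1\ge\theta$, Lemma 6 bounds the number of these walks by $\tilde O(n^{k+1})=o(\lambda^L/L)$. Hence w.h.p. at least $\lambda^L/2$ necklaces are good.

*The scaffold.* Let $H\subseteq G_k$ be the union of the good necklaces. Delete at most $n^k/(4Q)$ vertices. By property 2, at least $\lambda^L/4$ good necklaces survive. By property 3, their tuples at times $0$ and $L/2$ give at least $n^{2k}/(4Q)$ distinct pairs, each in a common component. Lemma 2 shows that some component $K$ of $H$ has cycle rank greater than $n^k/(16Q^2)$.

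This component contains a good necklace. Take a tuple $x$ on it as in property 4, with its history $w$ as in property 5. For $y\in K$, define $\phi_y$ on the coordinates of $y$ by $\phi_y(y_i)=\tau(x_i)$. These functions are nonconstant, and they satisfy the edge condition because letters act injectively. Finally, $\phi_y=f_{pw}$ whenever $p$ labels a walk in $K$ from $y$ to $x$. So $K$ is a scaffold. □

### 4.4. The Size of the Smallest Tree

**Theorem 2.** *The following hold w.h.p. in a random environment with ambiguity exponent $\theta$.*

*(a) If $\theta<2$, both $T^*$ and the smallest correct looping PST have $n^{\theta+o(1)}$ nodes.*

*(b) If $\theta\ge2$, then $T^*$ has depth $O(n^{\lfloor\theta\rfloor})$ and at most $\exp(O(n^{\lfloor\theta\rfloor}))$ nodes.*

*(c) If $\theta>2$, every correct looping PST has depth $\tilde\Omega(n^{\lceil\theta\rceil-1})$ and at least $\exp(\tilde\Omega(n^{\lceil\theta\rceil-1}))$ nodes.*

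*In particular, for non-integer $\theta>2$ the smallest correct tree has $\exp(n^{\lfloor\theta\rfloor+o(1)})$ nodes.*

*Proof.* (a) Every internal node of $T^*$ has $|D(h)|\ge2>\theta$. Lemma 7 gives the upper bound, and Lemma 5 gives the lower bound.

(b) There are $O(n^{\lfloor\theta\rfloor})$ profiles whose domain has size at most $\theta$, and the internal nodes of a branch have distinct profiles. By Lemma 7, the other nodes add only $\tilde O(1)$ to the depth. Each node has at most $|\Sigma|$ children, which gives the size bound.

(c) By Lemma 8, each node serves $\tilde O(1)$ vertices of the scaffold in Lemma 10. Lemma 3 gives the size bound. The depth bound follows because the branching is bounded. □

Thus a quadratic depth bound holds for typical environments when $\theta<3$, and fails for every correct tree when $\theta>3$.

### 4.5. Practical Considerations

Every node that LLT creates is a substring of its training history, and a history of length $m$ has $O(m^2)$ substrings. For $\theta>2$, LLT therefore needs $\exp(\tilde\Omega(n^{\lceil\theta\rceil-1}))$ steps of experience before its output can be correct. Neither better exploration nor a different test for looping to an ancestor can avoid this.

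A small change to the representation removes the exponential growth in size.

**Corollary 1.** *If loop nodes may point to arbitrary internal nodes, then for every $\theta$ there is w.h.p. a correct predictor with $\tilde O(n^\theta)$ nodes.*

*Proof.* Grow the tree as before, but expand each nonconstant profile only once, and link later occurrences to the first. Sorting still preserves profiles, so the predictor is correct.

Every nonconstant profile of a history occurs in $T^*$. By Lemma 7, $\tilde O(n^\theta)$ of them have domain larger than $\theta$. There are $O(n^{\lfloor\theta\rfloor})$ others. □

## 5. Analysis of Related Work

### 5.1. History-Based Models and Reversed Automata

Daswani et al. (2012) use looping suffix trees in reinforcement learning. Littman (1996) bounds the number of reachable beliefs in a deterministic POMDP by $(n+1)^n$. We know of no earlier lower bounds on the size of looping PSTs.

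Profiles are the states of a reversed automaton with output. Davies (2017) showed that reversing an $n$-state automaton with $m\le n$ outputs can require $m^n$ states over three letters. De Felice and Nicaud (2013) showed that reversal is typically superpolynomial for random complete automata. In our setting observations eliminate candidates, which is why Corollary 1 is polynomial.

Unfolding a graph into its simple paths, with edges back to ancestors, is known in semigroup theory as the McCammond expansion (see Rhodes & Schilling, 2019). The tree $T^*$ is an instance of it. Counting simple paths would bound that one tree. Lemmas 3 and 8 give a bound for all correct trees.

### 5.2. Cycle Rank and Random Automata

The closest work in method is that of Gruber and Holzer (2008), who use separators and cycle rank to prove exponential lower bounds on the size of regular expressions. Lemmas 2 and 3 adapt their approach, together with McNaughton's (1967) idea of transferring cycle rank to an automaton that covers a given graph. Those results concern exactly specified languages. A PST is only partly specified, and this is what makes Lemma 8 necessary.

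Lemma 4 collects estimates of familiar kinds. Distinguishing sequences of length $O(\log\log n)$ are classical for random automata (Trakhtenbrot & Barzdin, 1973). Lemma 4(a) and the encoding of walks in Lemma 6 follow the tangle-free method for random graphs, as presented by Bordenave (2020).

Friedman et al. (1998) proved that random permutations give expanders on tuples of any fixed size. Our graph $G_k$ keeps only the edges on which all $k$ observations agree. That restriction creates the threshold $\theta$.

## 6. Discussion and Future Work

The smallest looping PST can be doubly exponential, and in a random permutation environment its size is set by the ambiguity exponent. For uniform observations, the tree is polynomial when there are fewer actions than observations. When there are more actions, it has at least $\exp(\tilde\Omega(n^2))$ nodes, and the power of $n$ rises by one each time $|A|$ passes another power of $|O|$.

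Our bounds do not match at integer values of $\theta$. At $\theta=2$, which includes two actions with fair binary observations, they leave the size between $n^{2-o(1)}$ and $\exp(O(n^2))$. We also have not treated random transition functions that merge states. Finally, our notion of correctness requires the tree to reach a prediction leaf on every resolving history. It remains to determine how much smaller a tree can be in a random environment if it may read further into the past before answering.
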